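# Graded Gains for Neuro-Adaptive Formation Control with Unknown Input Matrices on Switching Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study formation control of second-order agents in $\mathbb R^n$ with unknown nonlinear drifts and unknown input matrices. Each agent feeds back one weighted sum of relative states. The directed graph may switch arbitrarily fast, provided that it stays uniformly rooted at a leader with bounded motion. A scalar adaptive gain can escape in finite time even on a fixed directed triangle. We replace it with a *graded* gain, a diagonal matrix whose $n$ entries grow at different rates.

The input matrices need positive leading principal minors and a Lipschitz lower LU factor; they need not be symmetric. If that factor is independent of velocity, every bounded trajectory converges to the formation, for any locally Lipschitz neural-network feedforward. Under uniform bounds on the matrices and their minors, boundedness holds semiglobally. It holds for all initial states and gains if, in addition, the factor depends only on time and the drift, including the feedforward, grows at most linearly. Gains and inputs are bounded when the feedforward error along the target is square integrable.

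Conversely, suppose that a static linear gain schedule, shared by the agents, stabilizes every pinned directed ring at high gain for all constant input matrices in some open set. We prove that all ratios of its consecutive singular values must diverge.

## I. Introduction

An agent in a formation often knows little about its own actuation. Payloads change its inertia, and worn or misaligned actuators turn the applied force away from the commanded one. The usual model of this uncertainty is an unknown positive definite input matrix. For one agent this is harmless, since pushing against the error reduces it. On a fixed undirected graph the same reasoning applies to the whole team, because the local errors form the gradient of a common energy.

Verginis, Xu, and Topcu [1] exploit this structure. They add a scalar adaptive gain to an offline-trained neural network and obtain local convergence on fixed undirected graphs, under a condition on the network. They leave open the treatment of directed and time-varying graphs. There the common energy is lost, and small errors of direction can accumulate around a cycle. Raising a scalar gain then only speeds up the divergence. We ask which gains still work.

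### A. Contributions

The answer is to give each *coordinate* its own time scale. All agents can use the same rule, and they exchange no controller variables.

1. **Sufficiency (Theorem 1).** Consider any switching directed graph that is uniformly rooted at almost every instant. Let the input matrices have positive leading principal minors and a Lipschitz, velocity-independent lower LU factor. Then a graded adaptive gain makes every bounded trajectory converge. Under uniform bounds on the input matrices, trajectories are bounded semiglobally, with no growth condition on the drift. They are bounded globally if, further, the drift grows at most linearly and the factor depends only on time.

2. **Necessity (Theorem 2).** Among static linear high-gain schedules shared by the agents, fewer than $n$ time scales never suffice. Failure occurs on a fixed ring, with constant input matrices from any prescribed open set, such as an arbitrarily small ball around the identity.

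Two complements treat velocity-dependent factors locally, for an exact feedforward (Proposition 1), and give bounded inputs for an inexact feedforward, using gains that grow with time (Proposition 2).

### B. Related Work

**Adaptive coordination:** Adaptive protocols for known linear agents cover arbitrary switching among connected undirected graphs [2] and fixed directed graphs [3]. Unknown scalar inertias and control gains on a fixed directed graph are treated in [4]. Distributed observers handle uncertain nonlinear agents on jointly connected graphs [5], [6]. That connectivity is weaker than ours, but the agents transmit observer states and the leader is an autonomous linear system. Barrier-based designs need no model of the drift and are available for fixed graphs [7] and single systems [8].

**Unknown input matrices:** Apart from [1], the closest work is that of Sun, Rantzer, Li, and Robertsson [9]. They stabilize linear systems with independently adapted diagonal gains when the high-frequency matrix is a constant H-matrix with positive diagonal. Our corresponding matrix switches, and it can have eigenvalues in both half-planes. Phase analysis [10] admits matrix uncertainty on a fixed directed graph within a graph-dependent angle. We impose no such angle.

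**Tools:** Stabilizing one matrix with positive leading minors by a widely spread diagonal scaling is an idea of Fisher and Fuller [11]. Triangular factorizations are standard in multivariable adaptive control [12]. Applied directly to the network matrix, [11] orders all $Nn$ scalar channels and concerns a fixed matrix. Here only the $n$ channels within each agent are ordered, and the gains of different agents are unrelated. Standard estimates for switching consensus [13], [14] depend on upper and lower bounds for the coupling strengths. We therefore prove an estimate that is uniform in the agents' speeds, using a logarithmic test function in the spirit of Moser [15]. The dichotomy between bounded and unbounded gains comes from high-gain adaptation [16], and long directed rings are a known source of fragility [17].

Section II sets up the problem and Section III states the results. Section IV works out an example, and Section V lists what remains open. The proofs are in the appendix.

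## II. Problem Formulation

We write $|\cdot|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|$ for the Euclidean norm. A function of state and time is *regular* if it is measurable in time and, on each bounded set of states, bounded and Lipschitz in the state uniformly in time.

The followers $i\in\mathcal N=\{1,\dots,N\}$ obey

$$\dot x_{i,1}=x_{i,2},\qquad \dot x_{i,2}=f_i(x_i,t)+g_i(x_i,t)u_i, \tag{1}$$

where $x_i=(x_{i,1},x_{i,2})\in\mathbb R^{2n}$ and $u_i\in\mathbb R^n$. The functions $f_i$ and $g_i$ are regular and unknown. The leader obeys $\dot x_{0,1}=x_{0,2}$, $\dot x_{0,2}=u_0(t)$. Both $x_0$ and the unknown measurable input $u_0$ are bounded.

The formation is given by offsets $c_i\in\mathbb R^n$, with $c_0=0$ and $c_{ij}=c_i-c_j$. The target of agent $i$ is $x_i^d=(x_{0,1}-c_i,x_{0,2})$. Define

$$\delta_i=x_{i,1}-x_{0,1}+c_i,\qquad \sigma_i=\dot\delta_i+\delta_i,$$

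so that $\delta_0=\sigma_0=0$. Let $x$, $x^d$, and $z$ stack the followers' $x_i$, $x_i^d$, and $(\delta_i,\sigma_i)$. The objective is $z(t)\to0$.

The feedback of agent $i$ may use only

$$e_i=\sum_{j=0}^N a_{ij}(t)\,(x_{i,2}-x_{j,2}+x_{i,1}-x_{j,1}+c_{ij})=\sum_{j=0}^N a_{ij}(t)(\sigma_i-\sigma_j). \tag{2}$$

On a fixed graph this is the augmented error of [1] with unit filter constant. As in [1], all agents use the same coordinate axes.

**Assumption 1.** The weights $a_{ij}(t)\ge0$ are measurable. There are constants $\underline a,\bar a>0$ such that, for almost every $t$ and every $i\in\mathcal N$, we have $\sum_j a_{ij}(t)\le\bar a$ and there is a path $i=i_0,i_1,\dots,i_p=0$ with $a_{i_si_{s+1}}(t)\ge\underline a$ for all $s<p$.

The constants are unknown, and no dwell time is required. If switching within a finite family of graphs is arbitrary, every member must be rooted, since any one of them may remain active forever.

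Let $\mathcal M(\bar g)$ be the set of $n\times n$ matrices $g$ with $|g|\le\bar g$ whose leading principal minors are all at least $1/\bar g$. Each has a unique factorization $g=LU$, with $L$ unit lower triangular and $U$ upper triangular with positive diagonal. The entries of $L$ and $U$ are minors of $g$ divided by leading principal minors.

**Assumption 2.** For every bounded $\Omega\subset\mathbb R^{2n}$ there is $\bar g$ such that $g_i=L_iU_i\in\mathcal M(\bar g)$ on $\Omega\times[0,\infty)$. On that set, $L_i$ is Lipschitz in $(x_i,t)$.

We say that Assumption 2 holds *uniformly* if one $\bar g$ serves for all $\Omega$.

If $y^\top gy\ge\underline g\|y\|^2$ for all $y$, with $\underline g>0$, the leading minor of order $l$ is at least $\underline g^{\,l}$. Assumption 2 thus covers Lipschitz, uniformly positive definite matrices, symmetric or not. For the inverse inertia of a mechanical system, $L_i$ is independent of velocity. For diagonal $g_i$, as in the experiments of [1], $L_i=I$. The factor $U_i$ need not be continuous in time, so an abrupt partial loss of actuator effectiveness is allowed.

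## III. Main Results

### A. The Neural-Network Term

Agent $i$ has a feedforward term $u_{i,nn}(x,t)$, trained offline and evaluated on locally available data. We require only that it be regular, so $u_{i,nn}=0$ is admissible. Put

$$F_i(x,t)=f_i(x_i,t)+g_i(x_i,t)u_{i,nn}(x,t)-u_0(t),\qquad r_i(t)=F_i(x^d(t),t).$$

The stacked *residual* $r$ is bounded and measures the feedforward error along the target.

Assumption 3 of [1] reads $e_2^\top F\le\kappa\|e_2\|^2$ for all small $(e_1,e_2)$, in the notation of that paper. Taking $e_1=0$ and $e_2=\epsilon r(t)$, dividing by $\epsilon$, and letting $\epsilon\downarrow0$ shows that it forces $r\equiv0$. We do not impose it.

### B. Distributed Control Policy

A schedule $K(d)=\operatorname{diag}\{k_1(d),\dots,k_n(d)\}$, $d>0$, is *graded* if its entries are positive, nondecreasing, and $C^1$, and if, as $d\to\infty$,

$$k_n\to\infty,\qquad k_{l+1}/k_l\to0\quad(l<n),\qquad k_l'/k_l^2\to0\quad(l\le n). \tag{3}$$

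Examples are $k_l=d^{p_l}$ with $p_1>\dots>p_n>0$, and $k_l=d\log^{n-l}(2+d)$. Given a graded schedule, the policy is

$$u_i=u_{i,nn}(x,t)-K(\hat d_i)e_i, \tag{4a}$$

$$\dot{\hat d}_i=\mu_i\frac{\|e_i\|^2}{1+\|e_i\|^2},\qquad \hat d_i(0)>0,\quad\mu_i>0. \tag{4b}$$

The closed loop has unique Carathéodory solutions. Since $0\le\dot{\hat d}_i\le\mu_i$, a solution continues as long as $z$ stays bounded.

*Remark 1.* In $g_iK=L_i(U_iK)$, grading makes each row of $U_iK$ dominated by its diagonal entry. The factors $L_i$ are unknown and differ between agents, but all are lower triangular. Up to a small perturbation, the closed loop is therefore a cascade of $n$ scalar consensus networks. The factorization is used only in the analysis.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with each $L_i$ independent of $x_{i,2}$. Apply the policy (4).*

*(i) Every solution with bounded $z$ satisfies $z(t)\to0$. If also $r\in L^2$, then the gains $\hat d_i$ converge and the inputs are bounded.*

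*(ii) Let Assumption 2 hold uniformly. There are $C,\gamma>0$ and, for each $R_0>0$, a threshold $d^*$ such that $|z(0)|\le R_0$ and $\min_i\hat d_i(0)\ge d^*$ imply*

$$|z(t)|\le C\Big(e^{-\gamma t}|z(0)|+\frac{\sup|r|}{k_n(\min_i\hat d_i(0))}\Big),\qquad t\ge0. \tag{5}$$

*These constants depend on the weights only through $\underline a$ and $\bar a$. The estimate also holds for constant gains ($\mu_i=0$).*

*(iii) Let Assumption 2 hold uniformly, let each $L_i$ depend only on $t$, and let $|F_i(x,t)|\le\ell(1+|x|)$ for some unknown $\ell$. Then $z$ is bounded for all initial states and all initial gains.*

For the adaptive law, part (i) applies to the solutions in (ii) and (iii), so they converge. Under the hypotheses of (iii), the policy needs no tuning at all.

When $L_i$ depends on velocity, we obtain a local result of the same form as the theorem of [1].

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $r\equiv0$. There is $d^*$ with the following property. For any initial gains $\hat d_i(0)\ge d^*$ there is $\epsilon>0$ such that, if $|z(0)|\le\epsilon$, the policy (4) gives $z\to0$ exponentially, with all closed-loop signals bounded.*

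If $r\notin L^2$, Theorem 1 does not bound the gains or the inputs. The inputs can be kept bounded by letting all gains grow at comparable rates.

**Proposition 2.** *In the setting of Theorem 1, take $k_l=d^{p_l}$ with $p_1>\dots>p_n>0$, and replace (4b) by $\dot{\hat d}_i=\mu_i>0$. Then (ii) and (iii) remain true. Every solution with bounded $z$ has bounded inputs and satisfies $|z(t)|=O(t^{-p_n})$.*

### C. Necessity of Grading

A *pinned ring* is a fixed graph with unit weights in which follower $i$ observes follower $i-1$, follower $1$ observes follower $N$, and a nonempty set of followers also observes the leader. We now allow arbitrary gain matrices, diagonal or not. We take them invertible, since a singular gain leaves a closed-loop pole at zero.

**Theorem 2.** *Let $n\ge2$ and let $\mathcal O\subset\mathbb R^{n\times n}$ be nonempty and open. Let $K(d)$, $d>0$, be invertible real matrices with singular values $\varsigma_1(d)\ge\dots\ge\varsigma_n(d)$. Suppose that, for some $l<n$, the ratio $\varsigma_{l+1}(d)/\varsigma_l(d)$ does not tend to zero as $d\to\infty$.*

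*Then there are a pinned ring, constant matrices $g_1,\dots,g_N\in\mathcal O$, and a sequence $d_m\to\infty$ such that system (1), with $f_i=0$, $x_0=0$, and $u_i=-K(d_m)e_i$, is exponentially unstable for every $m$.*

Together, the theorems give an exact criterion. Consider a diagonal schedule with $k_1\ge\dots\ge k_n$ that meets all requirements of a graded schedule except possibly the ratio condition. The conclusion of Theorem 1(ii) holds for every system satisfying its hypotheses **if and only if** $k_{l+1}/k_l\to0$ for every $l<n$.

*Remark 2.* Taking $K(d)$ constant shows that no single gain matrix tolerates an open set of input matrices on all pinned rings. Theorem 2 does not address dynamic compensators, gains assigned according to agent identity, or uncertainty confined to symmetric matrices.

## IV. An Analytical Example

Take $N=3$, $n=2$, and the ring in which all followers observe the leader. Let $f_i=0$, $u_{i,nn}=0$, and $x_0=0$, and let every $g_i$ be the rotation by $80^\circ$. These matrices are positive definite, and $F_i\equiv0$. Only the direction of the edges violates the hypotheses of [1].

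With equal parameters, the policy of [1] is $u_i=-\hat k_ie_i$, $\dot{\hat k}_i=\mu\|e_i\|^2$, $\hat k_i(0)=k_0>0$. Identify $\mathbb R^2$ with $\mathbb C$, write $\mathbf i$ for the imaginary unit, and let $\varpi=e^{2\pi\mathbf i/3}$. The closed loop has solutions $\delta_j=\varpi^jq$, $\sigma_j=\varpi^jp$, $\hat k_j=k$, where

$$\dot q=p-q,\qquad \dot p=-k\lambda p+p-q,\qquad \dot k=7\mu|p|^2,\qquad \lambda=e^{4\pi\mathbf i/9}(2-\varpi^{-1}).$$

Here $|\cdot|$ is the complex modulus. The argument of $\lambda$ is about $99^\circ$, so $b=-\operatorname{Re}\lambda>0$. For $Q=|p|^2-|q|^2$,

$$\dot Q=2bk|p|^2+2|p-q|^2\ge\frac b{7\mu}\frac{d}{dt}k^2.$$

Hence

$$\dot k\ge7\mu Q\ge7\mu Q(0)+b(k^2-k_0^2).$$

Whenever $Q(0)>0$, the solution escapes in finite time. This happens for every $k_0$ and for arbitrarily small initial errors. Saturating the adaptation does not restore stability, because $\dot Q\ge2bk_0Q$ still holds.

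The leading minors of $g_i$ are $\cos80^\circ$ and $1$. By Theorem 1(i) and (iii), the policy (4) with $K(d)=\operatorname{diag}\{d^2,d\}$ achieves the formation from every initial condition, with bounded gains and inputs.

## V. Conclusion and Future Work

Under the stated regularity and boundedness conditions, grading the gain across coordinates extends neuro-adaptive formation control to arbitrarily switching rooted directed graphs. Among shared static linear high-gain schedules, a full separation of scales is also necessary.

Several limitations remain. The result for velocity-dependent $L_i$ is only local. Unlike [1], we require $L_i$ to be Lipschitz in time. The threshold $d^*$ obtained from the proof grows rapidly with $N$, and we have not determined the least separation needed for a given network size. Underactuated agents are not covered.

## Appendix

Throughout, $J=[t_0,t_1)$ with $t_1\le\infty$. Differentiated functions are locally absolutely continuous, and differential relations hold almost everywhere. Sums over neighbors include the leader.

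### A. Scalar Networks with Unrelated Time Constants

**Lemma 1.** *For $\alpha,A>0$ there is $\theta=\theta(N,\alpha,A)\in(0,1]$ with the following property. Let weights $b_{ij}$ satisfy Assumption 1 on $J$ with $\underline a=\alpha$ and $\bar a=A$. Let $\tau_i:J\to(0,\infty)$ be $1$-Lipschitz. Then there are functions $v_i:J\to[1,2]$, with $v_0=1$, such that*

$$\tau_i\dot v_i+\sum_jb_{ij}(v_i-v_j)\ge\theta,\qquad i\in\mathcal N. \tag{6}$$

*Proof.* Let $y_0=1$ and solve

$$\tau_i\dot y_i=\sum_jb_{ij}(y_j-y_i)-y_i,\qquad y_i(t_0)=1.$$

This linear system is cooperative, with subsolution $0$ and supersolution $1$, so $0\le y_i\le1$. For $v_i=2-y_i$, the left side of (6) equals $y_i$. It remains to bound $y_i$ from below.

Define the rank

$$\rho(i,t)=\#\{j\in\mathcal N:\tau_j(t)\ge\tau_i(t)\}\in\{1,\dots,N\}.$$

We construct constants $1=\theta_0\ge\theta_1\ge\dots\ge\theta_N>0$, depending only on $N,\alpha,A$, such that

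$$\rho(i,t)\le m\quad\Longrightarrow\quad y_i(t)\ge\theta_m. \tag{7}$$

For $m=0$ this is vacuous. Assume it for $m-1$. Since a power dominates a logarithm, we can choose $\epsilon\in(0,\theta_{m-1}/2]$ with

$$\alpha\Big(\frac{\theta_{m-1}}{2\epsilon}\Big)^{1/N}>N(A+1)+5N\Phi,\qquad \Phi=\log(1+1/\epsilon). \tag{8}$$

Set $\theta_m=e^{-(A+1)}\epsilon$.

Fix $(i,t)$ with $\rho(i,t)\le m$. Let $T=\tau_i(t)$ and $I=[t-T/2,t]\cap J$. On $I$ we have $\tau_i\ge T/2$, and so $\dot y_i\ge-2(A+1)y_i/T$. Hence

$$y_i(t)\ge e^{-(A+1)}\max_Iy_i.$$

It suffices to rule out that $y_i<\epsilon$ throughout $I$. Suppose that this holds. Then $t_0\notin I$, so $I$ has length $T/2$.

*Slow agents.* Let $S=\{j\in\mathcal N:\tau_j(t)>2T\}$. Take $j\in S$ and $s\in I$. Any $j'$ with $\tau_{j'}(s)\ge\tau_j(s)$ satisfies

$$\tau_{j'}(t)\ge\tau_j(t)-T>T.$$

Such a $j'$ is counted in $\rho(i,t)$ and differs from $i$. Thus $\rho(j,s)\le m-1$. By induction, $y_j\ge\theta_{m-1}$ on $I$ for all $j\in S\cup\{0\}$.

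*The other agents.* For $j\in\mathcal N\setminus S$, let $\phi_j=\log(1+y_j/\epsilon)\in[0,\Phi]$. Then

$$\tau_j\dot\phi_j\ge\sum_{j'}b_{jj'}\frac{y_{j'}+\epsilon}{y_j+\epsilon}-(A+1).$$

At almost every time in $I$, follow a simple path from $i$ to the leader with weights at least $\alpha$, and stop at its first vertex in $S\cup\{0\}$. This path has at most $N$ edges, each starting in $\mathcal N\setminus S$. The ratios $(y_{j'}+\epsilon)/(y_j+\epsilon)$ along it have product at least $\theta_{m-1}/(2\epsilon)\ge1$. One of them is at least the $N$th root of this number. Therefore

$$\sum_{j\in\mathcal N\setminus S}\tau_j\dot\phi_j\ge\alpha\Big(\frac{\theta_{m-1}}{2\epsilon}\Big)^{1/N}-N(A+1)>5N\Phi.$$

On the other hand, integration by parts gives, for each such $j$,

$$\int_I\tau_j\dot\phi_j\le\tau_j(t)\Phi+\int_I|\dot\tau_j|\Phi\le2T\Phi+\frac T2\Phi=5\Phi\,\frac T2.$$

Summing over $j$ contradicts the preceding inequality. This proves (7), and we take $\theta=\theta_N$. ∎

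For scalars $\xi_i^l$, with $1\le l\le q$ and $\xi_0^l=0$, write

$$X^l=\max_i|\xi_i^l|,\qquad X^{<l}=\max_{m<l}X^m,\qquad X=\max_lX^l,$$

where $X^{<1}=0$.

**Lemma 2.** *Given $N,q,\alpha,A$ and $B\ge1$, there are $\varepsilon,\gamma,C>0$ with the following property. For each $l\le q$, let $b^l_{ij}$ and $\tau^l_i\le1$ satisfy the hypotheses of Lemma 1. Suppose that*

$$\tau_i^l\dot\xi_i^l=-\sum_jb_{ij}^l(\xi_i^l-\xi_j^l)+\omega_i^l, \tag{9}$$

$$|\omega_i^l|\le BX^{<l}+\varepsilon X+w+\tau_i^lh(t), \tag{10}$$

*where $w\ge0$ is constant and $h\ge0$ is locally integrable. Then, on $J$,*

$$X(t)\le C\Big(e^{-\gamma(t-t_0)}X(t_0)+w+\int_{t_0}^te^{-\gamma(t-s)}h(s)\,ds\Big).$$

*Proof.* Take $v_i^l$ and $\theta$ from Lemma 1. Put $\beta=\theta/(8B)$, $\varepsilon=\theta\beta^q/8$, and

$$W=\max_{l,i}\ \beta^l|\xi_i^l|/v_i^l.$$

Then $W\le X$ and $X^l\le2\beta^{-l}W$.

The function $W$ is the maximum of the finitely many functions $\pm\beta^l\xi_i^l/v_i^l$. At almost every time, its derivative equals that of any function attaining the maximum. Take such a function, with the plus sign by symmetry. Then $\beta^l\xi_i^l=Wv_i^l$, and $\beta^l\xi_j^l\le Wv_j^l$ for all $j$, including $j=0$. By (6), (9), and (10),

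$$\begin{aligned}\tau_i^lv_i^l\dot W&\le-W\Big(\tau_i^l\dot v_i^l+\sum_jb_{ij}^l(v_i^l-v_j^l)\Big)+\beta^l|\omega_i^l|\\&\le(-\theta+2B\beta+2\varepsilon\beta^{-q})W+w+\tau_i^lh\\&=-\frac\theta2\Big(W-\frac{2w}\theta\Big)+\tau_i^lh.\end{aligned}$$

Since $\tau_i^l\le1$ and $1\le v_i^l\le2$, the function $V=\max\{W-2w/\theta,0\}$ satisfies $\dot V\le-\frac\theta4V+h$. Integration proves the claim with $\gamma=\theta/4$. ∎

### B. The Estimate for Graded Gains

**Lemma 3.** *Let Assumption 1 hold, let $K$ be graded, and fix $\bar g$. There are $C\ge1$ and $\gamma>0$, depending only on $N,n,\underline a,\bar a,\bar g$, such that for all $\ell,\bar\mu\ge0$ there is $d^*$ with the following property. Suppose that, on $J$,*

$$\dot\delta_i=-\delta_i+\sigma_i,\qquad \dot\sigma_i=-G_i(t)K(d_i(t))e_i+\Delta_i(t), \tag{11}$$

*where:*

- *$d_i\ge d^*$ and $|\dot d_i|\le\bar\mu$;*
- *$G_i(t)\in\mathcal M(\bar g)$ is measurable, and its lower factor is $\ell$-Lipschitz in $t$;*
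- *$|\Delta_i|\le\ell|z|+w+h(t)$, with $w$ and $h$ as in Lemma 2.*

*Then $\underline k=\inf_{i,t}k_n(d_i(t))\ge1$, and*

$$|z(t)|\le C\Big(e^{-\gamma(t-t_0)}|z(t_0)|+\frac w{\underline k}+\int_{t_0}^te^{-\gamma(t-s)}h(s)\,ds\Big). \tag{12}$$

*Proof.* Write $G_i=L_iU_i$ and denote components by superscripts. Some $\kappa=\kappa(n,\bar g)\ge1$ bounds $|L_i|$, $|L_i^{-1}|$, $|U_i|$, and all $1/U_i^{ll}$. The variable $\xi_i=L_i^{-1}\sigma_i$ satisfies

$$\dot\xi_i=-U_iK(d_i)e_i+L_i^{-1}(\Delta_i-\dot L_i\xi_i).$$

Append the scalars $\xi_i^{n+l}=\delta_i^l$, $l\le n$, so that $q=2n$ and $|z|/\kappa\le X\le\kappa|z|$.

Every $L_i$ is unit lower triangular, so $|\sigma_i^l-\xi_i^l|\le\kappa X^{<l}$. Consequently,

$$\Big|e_i^l-\sum_ja_{ij}(\xi_i^l-\xi_j^l)\Big|\le2\bar a\kappa X^{<l},\qquad |e_i|\le2\bar a\kappa X. \tag{13}$$

For $l\le n$, equation (9) holds with $\tau_i^l=1/k_l(d_i)$, $b_{ij}^l=U_i^{ll}a_{ij}$, and

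$$\begin{aligned}\omega_i^l={}&-U_i^{ll}\Big(e_i^l-\sum_ja_{ij}(\xi_i^l-\xi_j^l)\Big)-\sum_{m=l+1}^nU_i^{lm}\frac{k_m(d_i)}{k_l(d_i)}e_i^m\\&+\tau_i^l\big[L_i^{-1}(\Delta_i-\dot L_i\xi_i)\big]^l.\end{aligned} \tag{14}$$

For $l>n$, it holds with $\tau_i^l=1$, $b_{i0}^l=1$, all other weights zero, and $\omega_i^l=\sigma_i^{l-n}$. In that case $|\omega_i^l|\le\kappa X^{<l}$.

Take $\varepsilon$ from Lemma 2 for

$$\alpha=\min\{1,\underline a/\kappa\},\qquad A=\max\{1,\kappa\bar a\},\qquad B=\kappa^2(2\bar a+1).$$

Choose $\eta\in(0,1]$ with $\eta(B+2\kappa^2\ell)\le\varepsilon$. By (3), there is $d^*$ such that, for $d\ge d^*$ and $l\le n$,

$$1/k_l\le\eta,\qquad k_m/k_l\le\eta\quad(l<m\le n),\qquad \bar\mu k_l'/k_l^2\le1.$$

Each $\tau_i^l$ is then $1$-Lipschitz and at most $1$. For $l\le n$, (13) and (14) give

$$|\omega_i^l|\le BX^{<l}+\eta(B+2\kappa^2\ell)X+\kappa w/\underline k+\tau_i^l\kappa h.$$

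Lemma 2 now yields (12). Its constants $C$ and $\gamma$ do not involve $\ell$ or $\bar\mu$. ∎

### C. Proofs of Theorem 1 and Propositions 1 and 2

The closed loop has the form (11), with

$$d_i=\hat d_i,\qquad G_i(t)=g_i(x_i(t),t),\qquad \Delta_i=F_i(x,t)+\sigma_i-\delta_i.$$

Put $\bar\mu=\max_i\mu_i$. Since $x^d$ is bounded and $|x-x^d|\le2|z|$, for each $R$ there is $\ell_R$ such that

$$|\Delta_i|\le\ell_R|z|+|r(t)|\qquad\text{whenever }|z|\le R. \tag{15}$$

Suppose that $L_i$ is independent of velocity. While $|z|\le R$, the derivative $\dot x_{i,1}=x_{i,2}$ is bounded independently of the gains. After enlarging $\ell_R$, the lower factor of $G_i$ is therefore $\ell_R$-Lipschitz on any such interval.

*Proof of Theorem 1.* We begin with a rewriting used in (i) and (iii). Consider a solution on $[0,\infty)$. Let $\psi_i=\|e_i\|^2/(1+\|e_i\|^2)$, and let $\mathcal B$ be the set of agents whose gain is bounded. By (4b), $\psi_i\in L^1$ for $i\in\mathcal B$.

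Given $D\ge d^*$, take $t_0$ so large that $\hat d_i(t_0)\ge D$ for all $i\notin\mathcal B$. On $[t_0,\infty)$, use $d_i=\hat d_i$ in (11) for $i\notin\mathcal B$, and $d_i=D$ for $i\in\mathcal B$. For $i\in\mathcal B$, this adds $G_i(K(D)-K(\hat d_i))e_i$ to $\Delta_i$. When the $G_i$ are bounded, the added term is at most

$$h=C_D\sum_{i\in\mathcal B}\|e_i\|, \tag{16}$$

where $C_D$ does not depend on $t_0$.

(i) Let $|z|\le R$. Take $\bar g$ for the corresponding bounded set of states, and take $C,\gamma,d^*$ from Lemma 3 with $\ell=\ell_R$. The $e_i$ are bounded, so $\psi_i\in L^1$ implies $e_i\in L^2$. Thus $h\in L^2$, and its convolution with $e^{-\gamma t}$ tends to zero. Applying (12) with $w=\sup|r|$ gives

$$\limsup_{t\to\infty}|z(t)|\le\frac{C\sup|r|}{k_n(D)}.$$

Letting $D\to\infty$ proves $z\to0$.

If $r\in L^2$, apply (12) with $w=0$ and with $h+|r|$ in place of $h$. Young's convolution inequality gives $z\in L^2$. Then every $e_i$ belongs to $L^2$, so all gains converge. The inputs are bounded by (4a).

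(ii) Here $\bar g$ is global, so $C$ and $\gamma$ are fixed before any bound on the state is chosen. Let $R=C(R_0+\sup|r|)+1$, and take $d^*$ for $\ell=\ell_R$. On the maximal initial interval where $|z|<R$, Lemma 3 applies with $w=\sup|r|$ and $h=0$. It gives (5), and hence $|z|\le R-1$. That interval is therefore $[0,\infty)$. This argument uses only $0\le\dot{\hat d}_i\le\bar\mu$, so it also covers constant gains.

(iii) After enlarging $\ell$, we have $|\Delta_i|\le\ell|z|+\ell$ everywhere, and the $L_i$ are $\ell$-Lipschitz. The right side of (11) grows at most linearly in $z$, with coefficients bounded on finite time intervals. The solution is thus global.

Use (16) with $D=d^*$. Considering the cases $\|e_i\|\le1$ and $\|e_i\|>1$ shows that $\|e_i\|\le1+2\psi_i\|e_i\|$. Hence

$$h\le C'(1+\chi|z|),\qquad \chi=\sum_{i\in\mathcal B}\psi_i\in L^1,$$

with $C'$ independent of $t_0$. Increase $t_0$ until $CC'\int_{t_0}^\infty\chi\le1/2$. Then (12) gives, for every $t\ge t_0$,

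$$\max_{[t_0,t]}|z|\le C\big(|z(t_0)|+\ell+C'/\gamma\big)+\tfrac12\max_{[t_0,t]}|z|.$$

So $z$ is bounded. ∎

*Proof of Proposition 1.* While $|z|\le1$ and all $|K(\hat d_i)e_i|\le1$, the full derivative $\dot x_i$ is bounded independently of the gains. By Assumption 2 and (15), the conditions on $G_i$ and $\Delta_i$ in Lemma 3 then hold with $w=h=0$, for some $\bar g$ and $\ell$ independent of the gains. Take the resulting $C,\gamma,d^*$.

Given $\hat d_i(0)\ge d^*$, let

$$\bar k=k_1\big(\max_i\hat d_i(0)+1\big),\qquad \epsilon_1=\min\{1,1/(2\bar a\bar k)\}.$$

Consider the maximal initial interval on which $|z|<\epsilon_1$ and $\hat d_i<\hat d_i(0)+1$ for all $i$. There $|K(\hat d_i)e_i|\le1$, so

$$|z(t)|\le Ce^{-\gamma t}|z(0)|,\qquad \hat d_i(t)-\hat d_i(0)\le\frac{2n\bar\mu\bar a^2C^2}\gamma|z(0)|^2.$$

For small $|z(0)|$, these bounds are at most $\epsilon_1/2$ and $1/2$, respectively. The interval is then $[0,\infty)$, which proves the claim. ∎

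*Proof of Proposition 2.* The proof of (ii) is unchanged, and that of (iii) applies with $\mathcal B=\emptyset$.

Let $z$ be bounded. In the notation of Lemma 3, set $\zeta_i^l=t^{p_l}\xi_i^l$ for $l\le n$, with $Z^l=\max_i|\zeta_i^l|$ and $Z=\max_lZ^l$. As $t\to\infty$, we have $k_l(\hat d_i)/t^{p_l}\to\mu_i^{p_l}>0$. Since the exponents decrease strictly, $t^{p_l}X^{<l}\le o(1)Z$. By (13),

$$t^{p_l}|e_i^l|\le2\bar aZ^l+o(1)Z. \tag{17}$$

The $\zeta_i^l$ satisfy (9) with perturbation $t^{p_l}\omega_i^l+\tau_i^lp_l\zeta_i^l/t$. The square bracket in (14) is bounded along the solution. By (13), (14), and (17), the perturbation is at most

$$B'\max_{m>l}Z^m+o(1)Z+w'$$

for large $t$ and some constants $B'\ge1$ and $w'$, where an empty maximum is zero.

For large $t_0$, Lemma 2 applies with the $n$ coordinates in *reverse* order. It shows that $Z$ is bounded. By (17), $K(\hat d_i)e_i$ is bounded, and so is $u_i$. Finally, $\sigma_i=L_i\xi_i=O(t^{-p_n})$, and $\dot\delta_i=-\delta_i+\sigma_i$ gives the same rate for $\delta_i$. ∎

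### D. Proof of Theorem 2

For a pinned ring, let $b_i=a_{i0}\in\{0,1\}$. Define $M\in\mathbb R^{N\times N}$ by $(My)_i=(1+b_i)y_i-y_{i-1}$, with indices modulo $N$. Then $e=(M\otimes I_n)\sigma$ and $\det M=\prod_i(1+b_i)-1>0$.

**Lemma 4.** *Let $\nu\ge2$ and let $\mathcal O'\subset\mathbb R^{\nu\times\nu}$ be nonempty and open. There are a pinned ring and matrices $A_i\in\mathcal O'$ such that $\operatorname{diag}\{A_i\}(M\otimes I_\nu)$ has an eigenvalue with negative real part.*

*Proof.* Let $\mathcal Y$ consist of the inverses of those invertible members of $\mathcal O'$ that have distinct eigenvalues. It is nonempty and open.

*Step 1: an expanding product.* We claim that some finite product of matrices $\exp(-\mathbf iaY)$, with $a>0$ and $Y\in\mathcal Y$, has spectral radius greater than $1$.

Suppose not. The closure $\mathcal S$ of the set of these products is then a semigroup whose members all have spectral radius at most $1$. Every $Y\in\mathcal Y$ has real spectrum. Otherwise, being real, it would have an eigenvalue with positive imaginary part, and $\exp(-\mathbf iY)$ would violate the bound.

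Each $Y$ is also diagonalizable. Simultaneous Diophantine approximation therefore gives $a_m\to\infty$ with $\exp(-\mathbf ia_mY)\to I$. Hence, for every $a>0$,

$$\exp(\mathbf iaY)=\lim_m\exp(-\mathbf i(a_m-a)Y)\in\mathcal S.$$

By the Lie product formula, for $Y,Y'\in\mathcal Y$,

$$\exp(\mathbf i(Y-Y'))=\lim_m\big(\exp(\mathbf iY/m)\exp(-\mathbf iY'/m)\big)^m\in\mathcal S.$$

Since $\mathcal Y$ is open and $\nu\ge2$, we can make $Y-Y'$ nonzero and skew-symmetric. Then $\mathbf i(Y-Y')$ is nonzero, Hermitian, and traceless, so it has a positive eigenvalue. This contradiction proves the claim. Taking a power, we obtain a product $E$ with spectral radius greater than $2$.

*Step 2: a chain of agents.* Replace each factor $\exp(-\mathbf iaY)$ of $E$ by $(I+\mathbf i\epsilon Y)^{-\lceil a/\epsilon\rceil}$. Multiply on the left by $(2I+\mathbf i\epsilon Y_*)^{-1}$, for any fixed $Y_*\in\mathcal Y$. As $\epsilon\downarrow0$, the result tends to $E/2$.

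Fixing a small $\epsilon$, we obtain $p\ge2$, matrices $Y_1,\dots,Y_p\in\mathcal Y$, and numbers $b_1=\dots=b_{p-1}=0$, $b_p=1$, such that

$$\Pi(s)=T_p(s)\cdots T_1(s),\qquad T_j(s)=\big((1+b_j)I+sY_j\big)^{-1},$$

has spectral radius greater than $1$ at $s=\mathbf i\epsilon$.

*Step 3: closing the ring.* Let $\mathcal H$ be the open right half-plane with the finitely many poles of the $T_j$ removed. It is connected. The spectral radius of $\Pi(s)$ exceeds $1$ at points of $\mathcal H$ near $\mathbf i\epsilon$, and it tends to $0$ as $s\to\infty$. So for some $s_1\in\mathcal H$, the matrix $\Pi(s_1)$ has an eigenvalue $\lambda_1$ of modulus $1$.

The analytic function $s\mapsto\det(\lambda_1I-\Pi(s))$ vanishes at $s_1$. It is not identically zero, since it tends to $\lambda_1^\nu$ at infinity. Roots of unity are dense in the unit circle. Hurwitz's theorem thus gives $s\in\mathcal H$ at which $\Pi(s)$ has an eigenvalue $\lambda$ with $\lambda^q=1$ for some integer $q\ge1$.

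Let $N=pq$ and extend $Y_j$ and $b_j$ periodically. Starting from a corresponding eigenvector $y_0$, define $y_j=T_j(s)y_{j-1}$. Then $y_N=y_0$ and

$$Y_j^{-1}\big((1+b_j)y_j-y_{j-1}\big)=-sy_j,\qquad j=1,\dots,N.$$

With $A_j=Y_j^{-1}$, the number $-s$ is the required eigenvalue. ∎

*Proof of Theorem 2.* Choose $d_m\to\infty$ along which $\varsigma_{l+1}/\varsigma_l$ stays bounded away from zero. Write the singular value decompositions as $K(d_m)=P_m\Sigma_mR_m^\top$. Pass to a subsequence on which $P_m\to P$, $R_m\to R$, and every ratio $\varsigma_j/\varsigma_l$ converges in $[0,\infty]$.

Partition the coordinates into $I_1$, $I_2$, and $I_3$, according to whether this limit is infinite, finite and positive, or zero. The set $I_2$ contains $l$ and $l+1$, so its size $\nu$ is at least $2$. Let $\Lambda$ be the diagonal matrix of the limits indexed by $I_2$.

For invertible $g\in\mathcal O$, partition $Q=(R^\top gP)^{-1}$ accordingly, and set

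$$S=Q^{22}-Q^{23}(Q^{33})^{-1}Q^{32},$$

with $S=Q^{22}$ if $I_3$ is empty. The matrix $Q$ ranges over a nonempty open set. We can therefore choose it with $Q^{33}$ and $S$ invertible. Varying only $Q^{22}$ shows that the attainable matrices $S^{-1}\Lambda$ include a nonempty open subset of $\mathbb R^{\nu\times\nu}$.

By Lemma 4, there are a pinned ring and matrices $g_i\in\mathcal O$, with corresponding $Q_i$ and $S_i$, such that

$$\det\big(M\otimes\Lambda-\lambda\operatorname{diag}\{S_i\}\big)=0\quad\text{for some }\lambda\text{ with }\operatorname{Re}\lambda<0. \tag{18}$$

We fix this ring and these matrices. They do not depend on $m$.

The matrix $\mathcal A_m=\operatorname{diag}\{g_i\}(M\otimes K(d_m))$ is similar to $\operatorname{diag}\{Q_{i,m}^{-1}\}(M\otimes\Sigma_m)$, where $Q_{i,m}=(R_m^\top g_iP_m)^{-1}\to Q_i$. Hence $\varsigma_l\lambda$ is an eigenvalue of $\mathcal A_m$ exactly when

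$$\det\big(M\otimes(\Sigma_m/\varsigma_l)-\lambda\operatorname{diag}\{Q_{i,m}\}\big)=0.$$

Divide each row belonging to a coordinate $j\in I_1$ by $\varsigma_j/\varsigma_l$. This does not change the roots. In the limit, those rows equal $M\otimes I$ on the $I_1$ columns and vanish on the others. Taking a Schur complement with respect to the $I_3$ block, we find that the normalized polynomials converge coefficientwise to

$$(\det M)^{\#I_1}\,\prod_{i\in\mathcal N}\det(-\lambda Q_i^{33})\;\det\big(M\otimes\Lambda-\lambda\operatorname{diag}\{S_i\}\big).$$

This polynomial is not identically zero. By (18) and Hurwitz's theorem, $\mathcal A_m$ has an eigenvalue $\lambda_m$ with $\operatorname{Re}\lambda_m<0$ for all large $m$.

The closed loop is $\ddot\delta=-\mathcal A_m(\dot\delta+\delta)$. Its poles include both roots of $s^2+\lambda_ms+\lambda_m=0$. Their sum $-\lambda_m$ has positive real part, so at least one of them lies in the open right half-plane. Discarding finitely many $d_m$ completes the proof. ∎
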